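# A short proof of the accuracy bounds for approximate sampling of subexponential Hawkes processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary linear Hawkes process can be sampled approximately on the positive half-line by discarding the ancestors that arrive before time $-a$. Suppose that the fertility rate has total mass $m\in(0,1)$ and normalizes to the density of a subexponential distribution. Two bounds are known for the probability that the sample is wrong, one for every $a$ and one for large $a$. We derive both from a single inequality for the ratio of the extinction-time tail to the tail of one birth delay. A supremum gives the first bound and an upper limit gives the second. Subexponentiality enters only through its definition for two summands, so neither renewal theory nor Kesten's lemma is needed. Both constants improve. In particular, $m/(1-m)^2$ in the second bound becomes $m/(1-m)$, which is optimal when the mean delay is finite.

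## 1 The problem

Let $\nu>0$, and let $h\ge 0$ be a measurable function on $(0,\infty)$ with integral less than one. The stationary linear Hawkes process $N$ with fertility rate $h$ has stochastic intensity

$$\lambda(t)=\nu+\int_{(-\infty,t)}h(t-s)\,N(ds).$$

We work with its branching construction, due to Hawkes and Oakes [6]. Ancestors arrive at the points of a Poisson process of rate $\nu$ on $\mathbb R$. Every individual, independently of the others, has children after delays that form a Poisson process of intensity $h$. An ancestor and its descendants make up a *cluster*, and $N$ is the superposition of all clusters.

A simulation cannot run through the whole past. For $a\ge0$, let $N_a$ be the process obtained by deleting the clusters whose ancestors arrive before $-a$. The approximation is exact on the event

$$A_a=\{N_a=N\text{ on }[0,\infty)\},$$

and the problem is to bound $P(A_a^c)$.

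Møller and Rasmussen [9, 10] studied exact and approximate simulation of these processes. For light-tailed fertility rates they dominate the duration of a cluster by an exponential variable; see also Graham [5, Theorem 4.2]. The power laws of seismology are not light-tailed, and belong instead to the following class, introduced by Chistyakov [4]. We write $\overline G=1-G$.

**Definition 1.** A distribution $G$ on $[0,\infty)$ with $\overline G>0$ everywhere is *subexponential* if $\overline{G^{*2}}(t)/\overline G(t)\to2$ as $t\to\infty$.

The following conditions hold throughout.

**H1** The mean number of children $m=\int_0^\infty h(t)\,dt$ lies in $(0,1)$.

**H2** The distribution $G$ with density $h/m$ is subexponential.

Let $X$ have law $G$. For each $\epsilon>0$, let $T_\epsilon\ge0$ be any number such that

$$\overline{G^{*2}}(t)\le(2+\epsilon)\,\overline G(t)\qquad\text{for all }t>T_\epsilon. \tag{1}$$

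The main results of the source paper [11, Propositions 6 and 7] state that

$$P(A_a^c)\le 1-\exp\{-\nu K\,E[(X-a)^+]\} \tag{2}$$

in each of the two cases

$$K=\frac{m(1+\epsilon)}{\epsilon\,\overline G(T_\epsilon)\,[1-m(1+\epsilon)]},\qquad 0<\epsilon<\frac{1-m}{m},\quad a>0, \tag{3}$$

$$K=\frac{m}{(1-m)^2}+\epsilon,\qquad \epsilon>0,\quad a\text{ beyond some threshold }t^*(\epsilon). \tag{4}$$

That paper also assumes that $h$ is locally bounded, is directly Riemann integrable and has a finite first moment. Theorem 4 below gives both results with smaller constants and without these assumptions.

The proof in [11] bounds the survival probability of a cluster by its integrated mean intensity, which solves a defective renewal equation. It expands the solution in convolution powers of $G$ and applies Kesten's lemma to obtain (3). For (4) it quotes a separate asymptotic estimate. Earlier extinction-time bounds are given by Brémaud, Nappo and Torrisi [3].

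Our proof works with the survival probability itself, and its ingredients have precedents. The first-generation equation (6) is from [6, Theorem 5] and is central to [9]. Dividing by $\overline G$ and splitting at $T_\epsilon$ is the device in the usual proof of Kesten's lemma [2, Chapter IV]. Here it is applied once to the unknown function, in place of an induction over convolution powers. Bounding a weighted solution and then comparing its upper limit with itself is a familiar method for Volterra equations; see Appleby, Győri and Reynolds [1]. The contribution of this note is the short, self-contained argument that these ideas yield together.

## 2 The approximate sample; two identities

A cluster has expected size $1/(1-m)$, so it is almost surely finite. Let $T_E$ be its extinction time, the time from the ancestor to the last birth, with $T_E=0$ if there are no children. Put

$$q(t)=P(T_E>t).$$

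We use the marking theorem for Poisson processes [8, Chapter 5] in the following form. Suppose that the points $u_i$ of a Poisson process of intensity $f$ carry marks $Y_i$, which are independent copies of $Y$ and independent of the points. Then, for every Borel set $B\subset\mathbb R^2$,

$$P\big(\text{no }(u_i,Y_i)\text{ lies in }B\big)=\exp\Big\{-\int f(u)\,P\big((u,Y)\in B\big)\,du\Big\}.$$

The next two identities are known, and we include their proofs.

**Lemma 2** ([11, Lemma 2] and [6, Theorem 5]). *For all $a,t\ge0$,*

$$P(A_a)=\exp\Big\{-\nu\int_a^\infty q(s)\,ds\Big\}, \tag{5}$$

$$q(t)=1-e^{-\Lambda(t)},\qquad\text{where}\quad \Lambda(t)=m\,\overline G(t)+m\int_0^t q(t-s)\,dG(s). \tag{6}$$

*In particular, $q(t)\le\Lambda(t)\le m$.*

*Proof.* Mark each ancestor with the extinction time $Y$ of its cluster. The event $A_a$ says that no ancestor $u<-a$ has $u+Y\ge0$. This gives (5), since $P(T_E\ge s)=q(s)$ for all but countably many $s$.

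Next, mark each child of an ancestor at time $0$ with the extinction time $Y$ of the cluster started by that child. The event $\{T_E\le t\}$ says that no child, born at a time $s$, has $s+Y>t$. The children have intensity $m\,dG(s)$. Moreover, $P(s+Y>t)$ equals $1$ for $s>t$ and $q(t-s)$ for $s\le t$. This gives (6). The last assertion follows from $1-e^{-x}\le x$ and $q\le1$. ∎

By (5), it remains to compare $q$ with $\overline G$.

## 3 Towards the accuracy bounds

**Proposition 3 (Extinction time).** *Assume H1 and H2, and put $r=q/\overline G$. For every $\epsilon\in(0,(1-m)/m)$,*

$$\sup_{t\ge0}r(t)\le C(\epsilon):=\max\Big\{\frac{m}{\overline G(T_\epsilon)},\ \frac{m}{1-m(1+\epsilon)}\Big\}. \tag{7}$$

*Moreover,*

$$\limsup_{t\to\infty}r(t)\le\frac m{1-m}. \tag{8}$$

*Proof.* Dividing $q\le\Lambda$ by $\overline G$ gives

$$r(t)\le m+m\int_0^t r(t-s)\,w_t(s)\,dG(s),\qquad w_t(s)=\frac{\overline G(t-s)}{\overline G(t)}\ge1. \tag{9}$$

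The total weight is

$$W(t):=\int_0^t w_t(s)\,dG(s)=\frac{\overline{G^{*2}}(t)}{\overline G(t)}-1 .$$

Thus $W(t)\le1+\epsilon$ for $t>T_\epsilon$, and $W(t)\to1$.

*The supremum.* Fix $u>T_\epsilon$ and let $R=\sup_{[0,u]}r$. It is finite, being at most $1/\overline G(u)$. On $[0,T_\epsilon]$ we have $r\le m/\overline G(T_\epsilon)$, because $q\le m$. On $(T_\epsilon,u]$, inequality (9) gives $r\le m+m(1+\epsilon)R$. Hence

$$R\le \frac m{\overline G(T_\epsilon)}\qquad\text{or}\qquad R\le m+m(1+\epsilon)R .$$

In either case $R\le C(\epsilon)$. Since $u$ is arbitrary, (7) follows.

*The upper limit.* Write $C=C(\epsilon)$ and $L=\limsup r\le C$. Substitute $r=C-(C-r)$ in the integral in (9). Since $C-r\ge0$ and $w_t\ge1$, the weight can be dropped from the subtracted term:

$$r(t)\le m+mC\,W(t)-m\int_0^t\big(C-r(t-s)\big)\,dG(s). \tag{10}$$

By Fatou's lemma, the lower limit of the last integral is at least $C-L$. Therefore

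$$L\le m+mC-m(C-L)=m+mL,$$

which is (8). ∎

Integration now gives the main result.

**Theorem 4.** *Assume H1 and H2.*

*(a) For every $\epsilon\in(0,(1-m)/m)$ and every $a\ge0$,*

$$P(A_a^c)\le1-\exp\{-\nu\,C(\epsilon)\,E[(X-a)^+]\}.$$

*(b) For every $\epsilon>0$ there is a $t^*$ such that, for all $a\ge t^*$,*

$$P(A_a^c)\le1-\exp\Big\{-\nu\Big(\frac m{1-m}+\epsilon\Big)E[(X-a)^+]\Big\}.$$

*In particular, (2) holds in both cases (3) and (4).*

*Proof.* If $r\le K$ on $[a,\infty)$, then $\int_a^\infty q\le K\int_a^\infty\overline G=K\,E[(X-a)^+]$, and (5) gives (2). Thus (a) follows from (7), and (b) from (8).

The maximum of two numbers that are both at least $1$ is at most their product. Hence

$$C(\epsilon)\le\frac{m}{\overline G(T_\epsilon)\,[1-m(1+\epsilon)]},$$

which is the constant in (3) multiplied by $\epsilon/(1+\epsilon)$. Finally, $m/(1-m)<m/(1-m)^2$. ∎

This completes the proof of the main results of [11]. Nothing that follows is needed for it.

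**Remark 1.** One could instead iterate $q\le\Lambda$ to dominate $T_E$ by a geometric sum of delays, and then quote the classical theorem on subexponential random sums. The standard proof of that theorem needs Kesten's lemma and the limits $\overline{G^{*n}}/\overline G\to n$ for every $n$. These limits in turn use the fact that $\overline G(t-s)/\overline G(t)\to1$. The argument above needs none of these three facts. The last two are replaced by the inequality $w_t\ge1$, which only says that $\overline G$ is nonincreasing.

**Remark 2.** Suppose that individuals carry i.i.d. marks $Z$ and have fertility rate $h(t,Z)$, and that $h(t)=E[h(t,Z)]$ satisfies H1 and H2. Then (5) still holds. The quantity $\Lambda(t)$ is the expected number of children whose clusters extend beyond $t$, so $q\le\Lambda\le m$ by Markov's inequality. Proposition 3 and Theorem 4 therefore hold for the marked process with the same proofs.

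It is pointed out in [11, Remarks 1 and 2] that the threshold $t^*$ appears hard to compute. Inequality (10) provides one.

**Proposition 5 (An explicit threshold).** *Assume H1 and H2. Let $C$ be any of the constants in (7), and let $\epsilon>0$. Choose $\eta>0$ and an integer $n\ge1$ such that*

$$C\Big(\frac{2m\eta}{1-m}+m^n\Big)\le\epsilon .$$

*Choose $b>T_\eta$ with $\overline G(b)\le\eta$. Then Theorem 4(b) holds with $t^*=nb$.*

*Proof.* Let $R_k=\sup_{t\ge kb}r(t)\le C$. For $t\ge(k+1)b$, keep only $s\in[0,b]$ in the integral in (10). This gives

$$R_{k+1}\le m+mC(1+\eta)-m\,G(b)\,(C-R_k)\le m(1+2C\eta)+mR_k .$$

Consequently,

$$R_n\le\frac{m(1+2C\eta)}{1-m}+Cm^n\le\frac m{1-m}+\epsilon .$$

Now integrate as in Theorem 4. ∎

**Proposition 6 (Optimality).** *Under H1 and H2, $q(t)/\overline G(t)\to m/(1-m)$. If also $E[X]<\infty$, then*

$$P(A_a^c)\sim\frac{\nu m}{1-m}\,E[(X-a)^+]\qquad(a\to\infty),$$

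*so (2) fails for all large $a$ whenever $K<m/(1-m)$.*

*Proof.* We have $q>0$ by (6), and $q(t)\to0$ because $T_E$ is finite. Hence $\Lambda/q=-\log(1-q)/q\to1$. Since $q$ is nonincreasing, $\Lambda\ge m\overline G+mGq$. Dividing by $mq$ gives

$$\frac1{r(t)}\le\frac{\Lambda(t)}{m\,q(t)}-G(t)\longrightarrow\frac{1-m}m .$$

Together with (8), this proves the limit. The other assertions follow from (5), because $E[(X-a)^+]\to0$ when $E[X]<\infty$. ∎

Limits of this form are known for related models. They go back to Chistyakov [4] for age-dependent branching processes. Hou [7] obtains one for subcritical branching random walks with regularly varying or stretched exponential steps.

## 4 An application to seismology

Consider the Burr distribution

$$\overline G(t)=(1+t^\gamma/\kappa)^{-\alpha},\qquad \alpha,\gamma,\kappa>0,\quad p:=\alpha\gamma>1 . \tag{11}$$

For $\gamma=1$ this is the Pareto distribution, which corresponds to the modified Omori fertility rate. To apply Theorem 4(a) we need a value of $T_\epsilon$, and for this we follow the computation in [11, Section 4].

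**Proposition 7.** *Assume H1 and (11), and let $0<\epsilon<(1-m)/m$. Put*

$$\theta=1-\Big(\frac4{4+\epsilon}\Big)^{1/p},\qquad x=\theta^{-\gamma}\Big[(2/\epsilon)^{1/\alpha}\theta^{-\gamma}-1\Big]^+ .$$

*Then (2) holds for all $a\ge0$ with*

$$K=\max\Big\{m(1+x)^\alpha,\ \frac m{1-m(1+\epsilon)}\Big\}.$$

*If $\gamma=1$ and $\delta\in(0,1)$, then $P(A_a)\ge1-\delta$ for every $a\ge0$ such that*

$$a\ge\Big[\frac{\nu K\kappa^\alpha}{(\alpha-1)\,|\log(1-\delta)|}\Big]^{1/(\alpha-1)}-\kappa .$$

*Proof.* If a sum of two delays exceeds $t$, then one of them exceeds $(1-\theta)t$ or both exceed $\theta t$. Also, (11) gives $\overline G(ut)\le u^{-p}\,\overline G(t)$ for $0<u\le1$. Therefore

$$\frac{\overline{G^{*2}}(t)}{\overline G(t)}\le2(1-\theta)^{-p}+\theta^{-p}\,\overline G(\theta t).$$

The first term equals $2+\epsilon/2$. The second is at most $\epsilon/2$ for $t\ge T_\epsilon:=(\kappa x)^{1/\gamma}$, which proves (1). This computation is valid for every $\epsilon>0$, and $\overline{G^{*2}}\ge2\overline G-\overline G^{\,2}$ always holds, so it also verifies H2.

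Since $1/\overline G(T_\epsilon)=(1+x)^\alpha$, the first claim is Theorem 4(a). For $\gamma=1$, insert

$$E[(X-a)^+]=\frac{\kappa^\alpha}{(\alpha-1)(\kappa+a)^{\alpha-1}}$$

in (2) and solve for $a$. ∎

**Remark 3.** Whenever the bracket defining $x$ is nonnegative, and in particular for $\epsilon\le2$, this gives Propositions 8 and 10 of [11] with smaller constants. We have added the positive part so that $T_\epsilon$ is a nonnegative real number in the remaining cases.
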